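# The Price of Prefetching Without Knowing the Links in Vehicular Cloud Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prefetching schemes for roadside access points (APs) either assume that the link success rates are known or learn them online. We ask how much this knowledge is worth. One randomized placement is fixed in advance, and its expected number of deliveries is compared, for every admissible vector of rates, with the optimum for that vector. Suppose that each route passes at most $L$ APs and each rate is known within a factor $\kappa$. We show that the worst-case ratio is $\frac12\sqrt{L\kappa/(L+\kappa-1)}$ up to an additive constant, regardless of the size of the network. A polynomial-time algorithm attains this bound up to a factor $1+\varepsilon$. For unrestricted routes and rates tending to zero, we determine the ratio exactly. Finally, if each AP lies on a bounded number of roads and each route has a bounded number of road segments, the worst-case ratio for completely unknown rates is $\Theta((\log L/\log\log L)^2)$.

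**Index Terms**—Competitive ratio, data dissemination, oblivious algorithm, prefetching, roadside access point (AP), vehicular cloud system (VCS).

## I. INTRODUCTION

A vehicular cloud system (VCS) can copy data chunks to roadside APs before the vehicles that want them arrive. Storage is small and links are unreliable, so the best placement depends on the success rate $\theta_k$ of each AP. Kim, Lim, and Krishnamachari [1] formulated this problem and treated two cases: $\theta$ is given, or $\theta$ is learned over many rounds.

To see why $\theta$ matters, consider several APs on one route. If only one of them works, it should hold the most popular chunks. If all of them work, duplicates waste storage. A controller that does not know which case holds must hedge, and it meets this situation whenever the links change faster than it can measure them.

In this paper, we ask how well a single placement can serve all values of $\theta$ at once. We call the unavoidable loss the *price of ignorance*. It is the largest factor that measuring the links can gain over the best hedge. Let routes pass at most $L$ APs, and let each rate be known within a factor $\kappa\in[1,\infty]$. Put

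$$K=\frac{L\kappa}{L+\kappa-1}\qquad(K=L\text{ if }\kappa=\infty),$$

so that $\frac12\min(L,\kappa)\le K\le\min(L,\kappa)$. Our results concern randomized placements and expected deliveries.

1. **Arbitrary routes.** The worst-case price lies between $\frac12\sqrt K-\frac12$ and $\frac12\sqrt K+3$ (Propositions 1 and 4). Route length and link uncertainty thus play symmetric roles.
2. **Weak links.** For $1<\kappa<\infty$ and unrestricted routes, the worst-case price tends to an explicit constant $\Lambda(\kappa)$ as the largest rate tends to zero (Propositions 2 and 5). Numerically, $\Lambda(2)\approx1.04$, $\Lambda(4)\approx1.16$, and $\Lambda(10)\approx1.48$.
3. **Road networks.** Suppose that APs lie on boundedly many roads and routes consist of boundedly many road segments, as on a highway or on a grid with few turns. The price is then $O((\log L/\log\log L)^2)$. This is tight on a single road when $\kappa\ge L^\delta$ for a fixed $\delta>0$ (Propositions 3 and 6).

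Section II reviews earlier work, and Section III gives the model. Section IV presents the schemes, Section V proves the matching lower bounds, and Section VI concludes the paper.

## II. RELATED WORK

Research on placement with known links is mainly about computation. FemtoCaching [2] maximizes a submodular objective over helper caches. Barman, Fawzi, and Fermé [3] determine approximation thresholds for concave coverage problems. For vehicles, [1] proposes greedy and bandit algorithms, and [4] tests robustness to mobility errors by simulation. The loss studied here is caused by missing information, and it persists with unlimited computation.

The closest work is on decisions made without knowing which agents are present. Awerbuch, Hajiaghayi, Kleinberg, and Leighton [5] study oblivious client–server assignment. It corresponds to our model with $\kappa=\infty$, unit storage, and one vehicle per chunk. They prove a lower bound polynomial in the network size and give upper bounds that are tight in terms of the optimal throughput. Fujii [6] studies $n$ players with correlated private types and monotone submodular welfare. He shows that not knowing the other players' types costs a factor $\Theta(\sqrt n)$, with an upper bound of about $3.58\sqrt n$.

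Square-root losses are therefore known, and our hard instance shares with [5] and [6] the idea of hiding the one useful option of each agent. For the coverage objective of [1], we go beyond these results in three ways:

- Their bounds grow with the size of the system. Ours depend only on route length and link uncertainty.
- We allow partial knowledge of the links and determine the joint dependence on both parameters, including the leading constant.
- We show that road structure reduces the loss to a polylogarithm, and we determine its order.

Several tools are borrowed. Designing rewards for covering agents follows Gairing [7]. Combining a per-request inequality with no-regret dynamics follows Roughgarden [8], and we use the gradient method of Zinkevich [9]. The constant $\Lambda$ is a converse Jensen constant of Mond–Pečarić type [10]. Hiding a scale is a familiar device in lower bounds for oblivious routing [11]; our construction hides two.

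## III. SYSTEM MODEL

We use the model of [1]. There are $w$ APs and $u$ chunks, and each AP stores at most $b\ge1$ chunks. A *request* $e$ is a vehicle–chunk pair. It has a chunk $j(e)$ and a route $S_e$, which is a set of at most $L$ APs. We discard APs that lie on no route.

A placement is a matrix $X\in\{0,1\}^{w\times u}$ with row sums at most $b$. Writing $X_{ke}$ for $X_{k,j(e)}$, the expected number of deliveries is

$$g_\theta(X)=\sum_e\Big[1-\prod_{k\in S_e}(1-\theta_kX_{ke})\Big].\tag{1}$$

Let $\mathrm{OPT}(\theta)=\max_Xg_\theta(X)$.

The controller knows the routes, the requests, and numbers $\beta_k\in(0,1]$ such that

$$\theta\in\Theta=\prod_k[\alpha\beta_k,\beta_k],\qquad\alpha=1/\kappa .$$

Taking $\kappa=\infty$ and all $\beta_k=1$ means that nothing is known about the links.

A random placement $X$ is *$\rho$-competitive* if $\mathrm{OPT}(\theta)\le\rho\,\mathbb E\,g_\theta(X)$ for every $\theta\in\Theta$. Thus $\theta$ may depend on the distribution of $X$, but not on the draw. The *price* of an instance is the least such $\rho$.

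Let $\mathcal P=\{\xi\in[0,1]^u:\sum_j\xi_j\le b\}$. Every $\xi\in\mathcal P$ is the mean of a random feasible row. To draw it, lay intervals of lengths $\xi_j$ end to end and select those that meet a uniformly shifted copy of $\mathbb Z$. If the rows of $x\in\mathcal P^w$ are rounded independently in this way, the expected value is $g_\theta(x)$, defined by (1).

We write $F(z)=1-e^{-z}$ and $C(T)=1-\prod_{k\in T}(1-\theta_k)$. For a request $e$, let $z_e=\sum_{k\in S_e}\theta_kx_{ke}$, and let $G_e$ be its term in $g_\theta(x)$. Then

$$G_e\ge F(z_e)\ge\frac{z_e}{1+z_e}.\tag{2}$$

## IV. PROPOSED OBLIVIOUS PREFETCHING SCHEMES

### A. Reward-Based Prefetching for Arbitrary Routes

Each request $e$ offers each AP $k\in S_e$ a reward $p_{ke}(x)\in[0,\bar p]$. The reward depends on the current fractional placement $x$, but not on $\theta$. The score of chunk $j$ at AP $k$ is

$$\sigma_{kj}(x)=\sum_{e:\ j(e)=j,\ k\in S_e}p_{ke}(x).$$

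Let $M_k$ be the largest number of requests for one chunk whose routes contain $k$.

**Algorithm 1** Reward-based oblivious prefetching

1. Set $N=\lceil(\bar p\,wu/\varepsilon)^2\rceil$ and $x^1=0$.
2. For $\tau=1,\dots,N$ and every $k$, let $x_k^{\tau+1}$ be the Euclidean projection of $x_k^\tau+\sigma_k(x^\tau)/(\bar pM_k\sqrt N)$ onto $\mathcal P$.
3. Draw $\tau$ uniformly from $\{1,\dots,N\}$ and round the rows of $x^\tau$ independently.

An AP's own rate scales all of its options equally, so the AP can maximize its score without knowing that rate. This reduces the analysis to a single request.

*Lemma 1:* Suppose that for all $x\in\mathcal P^w$, $\theta\in\Theta$, requests $e$, and $T\subseteq S_e$,

$$C(T)-\sum_{k\in T}\theta_kp_{ke}(x)+\sum_{k\in S_e}\theta_kp_{ke}(x)x_{ke}\le\rho\,G_e.\tag{3}$$

Then Algorithm 1 is $\rho/(1-\varepsilon)$-competitive for $0<\varepsilon<1$, and the price is at most $\rho$.

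The proof is in Appendix A. We now choose the rewards. Let $r=\frac12\sqrt K$, and set

$$\lambda_{ke}=\beta_kx_{ke}+\alpha\sum_{l\in S_e\setminus\{k\}}\beta_lx_{le},\qquad p_{ke}=\frac1{\max(1,\,4r\lambda_{ke})}.\tag{4}$$

Here $\lambda_{ke}$ is the value of $z_e$ when AP $k$ has its best rate and all other APs have their worst.

*Proposition 1:* Every instance has price at most $\frac12\sqrt K+3$. With the rewards (4), Algorithm 1 attains this ratio up to a factor $1/(1-\varepsilon)$, using a number of arithmetic operations polynomial in the instance size and $1/\varepsilon$.

*Proof:* Fix $x,\theta,e,T$, and drop the index $e$. We establish

$$C(T)-\sum_{k\in T}\theta_kp_k\le\min(1,rz),\tag{5}$$

$$\sum_{k\in S}\theta_kp_kx_k\le\min(z,r).\tag{6}$$

*Proof of (5).* The bound $1$ is immediate. Removing from $T$ an AP with $p_k=1$ or $\theta_k=0$ does not decrease the left side, because $C(T)$ falls by at most $\theta_k$. We may therefore assume that $T$ is nonempty and that $\theta_k>0$ and $p_k=1/(4r\lambda_k)$ with $\lambda_k>0$ on $T$.

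Since $\beta_k\le1$ and $\alpha\beta_l\le\theta_l$, we have $\lambda_k\le z+(1-\theta_k)x_k$. This forces $z>0$, since $z=0$ would give $x_k=0$ and $\lambda_k=0$ on $T$. Put $v_k=\theta_kx_k/z$, so that $\sum_{k\in T}v_k\le1$. Lemma 2 in Appendix B gives

$$\sum_{k\in T}\frac{\theta_k}{\lambda_k}\ge\frac1z\sum_{k\in T}\frac{\theta_k^2}{\theta_k+(1-\theta_k)v_k}\ge\frac{C(T)^2}{z}.$$

Hence, by the arithmetic–geometric mean inequality,

$$rz+\sum_{k\in T}\theta_kp_k\ge rz+\frac{C(T)^2}{4rz}\ge C(T).$$

*Proof of (6).* The bound $z$ follows from $p_k\le1$. Let $y_k=\beta_kx_k$ and $y=\sum_{k\in S}y_k$, and suppose that $n\ge1$ of the $y_k$ are positive. Since $\lambda_k=(1-\alpha)y_k+\alpha y$, Jensen's inequality gives

$$\sum_{k\in S}\theta_kp_kx_k\le\frac1{4r}\sum_{k:\,y_k>0}\frac{y_k}{(1-\alpha)y_k+\alpha y}\le\frac1{4r}\cdot\frac n{1-\alpha+\alpha n}\le\frac K{4r}=r.$$

The last inequality uses $n\le L$.

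It remains to add (5) and (6). For $z=0$ both bounds vanish. For $z>0$, let

$$\psi(z)=\frac{1+z}{z}\big(\min(1,rz)+\min(z,r)\big).$$

Then $\psi(z)=\psi(1/z)$. For $z\le1$,

$$\psi(z)\le(1+z)\big(\min(1/z,r)+1\big)\le r+3.$$

By (2), inequality (3) holds with $\rho=r+3$. Lemma 1 applies with $\bar p=1$. ∎

### B. Prefetching over Weak Links

Proposition 1 is most informative for large $K$. A different reward gives a bound suited to moderate uncertainty. Let $1<\kappa<\infty$. For $y>0$, let $\ell_y$ be the affine function that agrees with $F$ at $y$ and $\kappa y$, and put $\ell_0(z)=z$. Define

$$\Lambda(\kappa)=\sup_{y>0}\ \max_{y\le z\le\kappa y}\frac{F(z)}{\ell_y(z)}.$$

Concavity of $F$ gives $1\le\Lambda(\kappa)\le\kappa$.

*Proposition 2:* If all $\beta_k\le\beta\le1$, the price is at most $\Lambda(\kappa)\,\beta/(1-e^{-\beta})$, for routes of any length.

*Proof:* Let $\gamma=\beta/F(\beta)\ge1$ and $\rho=\gamma\Lambda(\kappa)$. For a request $e$, put $y=\alpha\sum_{k\in S_e}\beta_kx_{ke}$, so that $y\le z_e\le\kappa y$. Offer every AP on $S_e$ the reward $\rho\ell_y'$, where $\ell_y'\in[0,1]$ is the slope of $\ell_y$.

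Let $\zeta=\sum_{k\in T}\theta_k$. Concavity gives $\theta_k/\gamma\le F(\theta_k)$. Retaining each successful transmission independently with probability $1/\gamma$ shows that

$$C(T)/\gamma\le1-\prod_{k\in T}(1-\theta_k/\gamma)\le F(\zeta).$$

Moreover, $F\le\Lambda(\kappa)\ell_y$ on $[0,\infty)$. Inside $[y,\kappa y]$ this holds by definition, and outside it concavity gives $F\le\ell_y$. The left side of (3) is therefore at most

$$\rho\big(\ell_y(\zeta)-\ell_y'\zeta+\ell_y'z_e\big)=\rho\,\ell_y(z_e)\le\rho F(z_e)\le\rho\,G_e.$$

Lemma 1 completes the proof. ∎

### C. Prefetching on Road Networks

A *road* is a sequence of distinct APs, and a *segment* is a run of consecutive APs on a road. Suppose that each AP lies on at most $c$ roads and each route is a union of at most $s$ segments. A highway has $c=s=1$. A street grid in which routes make at most $s-1$ turns has $c=2$.

Fix an integer $D\ge2$, and let $H=\lfloor\log_DL\rfloor+1$. For $0\le h<H$, cut each road, starting from its first AP, into *level-$h$ blocks* of $D^h$ consecutive APs. Incomplete blocks are ignored, and each block is labeled by its road and level.

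Every segment of a route is the disjoint union of the maximal blocks inside it, and fewer than $2D$ of these belong to any one level. Call these blocks the *pieces* of the request. A request has at most $2sDH$ pieces.

Let $n_B(j)$ count the requests for chunk $j$ that have $B$ as a piece. Let $\mathrm{Top}_B(m)$ be a set of $bm$ chunks with the largest counts, padded with dummy chunks if necessary. Let $W_B(m)$ be the sum of these counts.

**Algorithm 2** Multiscale oblivious prefetching, run independently at each AP $k$

1. Choose each pair $(B,m)$, where $B$ is a block containing $k$ and $m\in\{1,D,\dots,D^{H-1}\}$, with probability $1/J$, where $J=cH^2$. With the remaining probability, store nothing.
2. Store a uniformly random $b$-subset of $\mathrm{Top}_B(m)$.

*Proposition 3:* Algorithm 2 is $(cH^2+2sD^2H)$-competitive over all $\theta\in[0,1]^w$. For fixed $c$ and $s$, the choice $D=\max(2,\lfloor(\ln L)^{1/3}\rfloor)$ gives the ratio $O((\log L/\log\log L)^2)$.

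*Proof:* For a fixed placement $Y$, the function $\rho\,\mathbb E\,g_\theta(X)-g_\theta(Y)$ is multilinear in $\theta$. It therefore suffices to treat the case in which $\theta$ is the indicator of a set $A$ of working APs.

Put $a_B=|A\cap B|$. All sums below run over blocks with $a_B\ge1$. A delivered request obtains its chunk in one of its pieces, and the working APs of $B$ hold at most $ba_B$ chunks. Thus

$$\mathrm{OPT}(\theta)\le\sum_BW_B(a_B).$$

Let $m_B$ be the largest power of $D$ not exceeding $a_B$. Define

$$\hat z_e=\sum_{B\text{ a piece of }e}\frac{a_B}{Jm_B}\,\mathbf 1\big[j(e)\in\mathrm{Top}_B(m_B)\big].$$

Different pairs $(B,m)$ are disjoint events at each AP. Hence $z_e\ge\hat z_e$, where $x$ is the matrix of storage probabilities. Since $a_B/m_B<D$, we also have $\hat z_e\le2sD^2H/J$. Finally, $W_B(m)/m$ is nonincreasing in $m$, so

$$\sum_e\hat z_e=\frac1J\sum_B\frac{a_B}{m_B}W_B(m_B)\ge\frac1J\sum_BW_B(a_B)\ge\frac{\mathrm{OPT}(\theta)}J.$$

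By (2),

$$\mathbb E\,g_\theta(X)\ge\sum_e\frac{\hat z_e}{1+\hat z_e}\ge\frac{\mathrm{OPT}(\theta)}{J+2sD^2H}.$$

For the stated $D$, we have $H=O(\log L/\log\log L)$ and $D^2H=o(H^2)$. ∎

## V. PERFORMANCE LIMITS

We evaluate the schemes by constructing worst-case instances. All of them have $b=1$. In each case we draw $\theta$ at random and bound the expected value of every fixed placement. By averaging, the same bound applies to random placements.

### A. Arbitrary Routes

Fix integers $q\ge2$, $t\ge1$, and $0\le a\le q$, and let all $\beta_k=\beta$. The APs are the words of $\mathbb Z_q^t$. A *codeword* is a word whose coordinates sum to zero, and there are $N_0=q^{t-1}$ codewords.

Each codeword $\nu$ has its own chunk, requested by one vehicle. The route of that vehicle consists of $\nu$ and all words that differ from $\nu$ in exactly one coordinate. It contains $1+t(q-1)$ APs.

Draw a coordinate $i$ and an $a$-subset $U\subseteq\mathbb Z_q$, uniformly and independently. Set $\theta_k=\beta$ if $k_i\in U$, and $\theta_k=\alpha\beta$ otherwise.

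Every line in direction $i$ contains exactly one codeword. Storing its chunk along the whole line gives

$$\mathrm{OPT}(\theta)\ge N_0\big[1-(1-\beta)^a(1-\alpha\beta)^{q-a}\big].\tag{7}$$

Now fix a placement $X$. Let $m_\nu$ count the APs on the route of $\nu$ that store its chunk, so that $\sum_\nu m_\nu\le qN_0$. Call such an AP *crossing* if it differs from $\nu$ in coordinate $i$.

Only the $(q-1)N_0$ noncodewords can be crossing, each with probability at most $1/t$. Given $i$, every AP has expected rate $\bar\theta=\beta(f+(1-f)\alpha)$, where $f=a/q$. Crossing APs therefore contribute at most $(q-1)N_0\bar\theta/t$ in expectation.

The noncrossing APs serving $\nu$ all have the same rate. It is $\beta$ with probability $f$ and $\alpha\beta$ otherwise. They deliver the chunk with probability at most $\varphi(m_\nu)$, where

$$\varphi(m)=f\big[1-(1-\beta)^m\big]+(1-f)\big[1-(1-\alpha\beta)^m\big].$$

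Since $\varphi$ is concave and nondecreasing,

$$\mathbb E_\theta\,g_\theta(X)\le N_0\big[\varphi(q)+(q-1)\bar\theta/t\big].\tag{8}$$

*Proposition 4:* For every $L\ge1$ and $\kappa\in[1,\infty]$, some instance has price at least $\frac12\sqrt K-\frac12$.

*Proof:* Let $R=\sqrt K$. The claim is trivial for $R\le3$. Otherwise take

$$\beta=a=1,\qquad n=\lfloor R\rfloor,\qquad q=n+1,\qquad t=\lfloor(L-1)/n\rfloor.$$

Routes then have at most $L$ APs, and (7) gives $\mathrm{OPT}(\theta)=N_0$. Because $n^2\le L$, we have $qt\ge(n+1)(L-n)/n\ge L-1$. The bracket in (8) is thus at most

$$\frac1q+n\alpha+\frac{n(1+n\alpha)}{L-1}\le\frac1R+R\Big(\alpha+\frac1{L-1}\Big)+\frac1{R^2-1},$$

where we used $\alpha\le R^{-2}$ and $L\ge R^2$. Furthermore,

$$\alpha+\frac1{L-1}=\frac1K+\frac\alpha L+\frac1{L(L-1)}\le\frac1{R^2}+\frac1{R^4}+\frac1{R^2(R^2-1)}.$$

The bracket is therefore at most

$$\frac2R+\frac1{R^3}+\frac1{R(R-1)}\le\frac2{R-1}.\qquad∎$$

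*Proposition 5:* Fix $1<\kappa<\infty$. The supremum of the price over all instances with $\max_k\beta_k\le\beta$, with no bound on route length, tends to $\Lambda(\kappa)$ as $\beta\to0$.

*Proof:* Proposition 2 gives the upper limit. For the lower limit, fix $y>0$ and $z=f_0\kappa y+(1-f_0)y$ with $f_0\in[0,1]$. Take $q=\lceil\kappa y/\beta\rceil$, $a=\lfloor f_0q\rfloor$, and $t=\lceil1/\beta\rceil$.

As $\beta\to0$, the bracket in (7) tends to $F(z)$. The bracket in (8) tends to $f_0F(\kappa y)+(1-f_0)F(y)=\ell_y(z)$. Taking the supremum over $y$ and $z$ proves the claim. ∎

### B. A Single Road

Algorithm 2 guesses two quantities: the length of the relevant block and the number of working APs in it. Both guesses are necessary.

*Proposition 6:* Let $n\ge2$ and $\min(L,\kappa)\ge n^{73n}$. There is an instance on one road, with every route a single segment, whose price is at least $n^2/3$. Consequently, the worst-case price on one road is $\Omega((\log K/\log\log K)^2)$.

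*Proof:* Let $\Gamma=n^4$, $D=\Gamma^3$, and $w=D^{3n}=n^{36n}$, and let all $\beta_k=1$. Number the APs $0,\dots,w-1$ along the road and write these numbers in base $D$, with digit $1$ least significant. A level-$h$ block is obtained by fixing the digits above position $h$.

There are $n^2$ *types* $(d,m)$, with $n<d\le2n$ and $1\le m\le n$. For each type and each level-$(d+m)$ block $B$, create $D^m$ new chunks. Each of them is requested by $\Gamma^{d-m}$ vehicles with route $B$.

Draw a type $(d,m)$ uniformly, and draw uniform values for the digits $m+1,\dots,m+d$. Let $A$ be the set of APs having these digit values. Give the APs in $A$ rate $1$ and all others rate $\alpha$. Every level-$(d+m)$ block contains exactly $D^m$ APs of $A$, so

$$\mathrm{OPT}(\theta)\ge V:=|A|\,\Gamma^{d-m}.$$

Fix a placement $X$. We split its value into three parts.

*APs outside $A$.* Each chunk has at most $w$ requests. These APs therefore contribute at most $\alpha w^2\le1/n^2\le V/n^2$.

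*APs in $A$ storing the drawn type.* Let $f_{d,m}$ be the fraction of all APs that store a chunk of type $(d,m)$. Given the type, each AP belongs to $A$ with probability $|A|/w$. The conditional expectation of this part is at most $f_{d,m}V$. Note that $\sum_{d,m}f_{d,m}\le1$.

*APs in $A$ storing another type $(d',m')$.* We have $d'+m'>m$. Hence a level-$(d'+m')$ block that meets $A$ contains exactly $D^{\max(m,\,d'+m'-d)}$ APs of $A$. Put $\mu=\max(d'-d,\,m-m')$. The blocks that meet $A$ then carry $|A|D^{-\mu}$ chunks of type $(d',m')$ in total.

The APs in $A$ also hold at most $|A|$ chunks. Their contribution from this type is therefore at most

$$V\,\Gamma^{(d'-d)+(m-m')-3\max(\mu,0)}.$$

If $\mu\ge1$, the exponent is at most $-\mu$. If $\mu\le0$, both differences are nonpositive and at least one is negative. In either case the exponent is at most $-1$. All other types together contribute at most $n^2V/\Gamma=V/n^2$.

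Averaging over the drawn type gives $\mathbb E_\theta[g_\theta(X)/V]\le3/n^2$. A $\rho$-competitive random placement makes this expectation at least $1/\rho$, so $\rho\ge n^2/3$. The largest admissible $n$ is $\Theta(\log K/\log\log K)$. ∎

## VI. CONCLUSION

We have determined how much knowledge of the link success rates can be worth in the prefetching model of [1]. For arbitrary routes, the worst-case factor is $\frac12\sqrt{L\kappa/(L+\kappa-1)}$ up to an additive constant. In the weak-link limit with unrestricted routes, it is exactly $\Lambda(\kappa)$. On road networks with bounded $c$ and $s$, it is $\Theta((\log L/\log\log L)^2)$ when $\kappa\ge L^\delta$ for a fixed $\delta>0$.

Our road bounds do not match when $\kappa=L^{o(1)}$. In particular, we leave open whether the price on a single road is polylogarithmic in $\kappa$ for routes of unbounded length.

## APPENDIX A
## PROOF OF LEMMA 1

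Fix $\theta\in\Theta$ and an optimal placement $Y$. Apply (3) at $x^\tau$ with $T=\{k\in S_e:Y_{ke}=1\}$, and sum over all requests. This gives

$$\mathrm{OPT}(\theta)\le\rho\,g_\theta(x^\tau)+\sum_k\theta_k\langle\sigma_k(x^\tau),\,Y_k-x_k^\tau\rangle.\tag{9}$$

Let $\eta_k=1/(\bar pM_k\sqrt N)$. Projection onto $\mathcal P$ does not increase the distance to $Y_k$, so

$$2\eta_k\langle\sigma_k(x^\tau),Y_k-x_k^\tau\rangle\le\|Y_k-x_k^\tau\|^2-\|Y_k-x_k^{\tau+1}\|^2+\eta_k^2\|\sigma_k(x^\tau)\|^2.$$

We have $\|Y_k-x_k^1\|^2\le u$ and $\|\sigma_k\|^2\le u\bar p^2M_k^2$. Telescoping yields

$$\frac1N\sum_{\tau=1}^N\langle\sigma_k(x^\tau),Y_k-x_k^\tau\rangle\le\frac{u\bar pM_k}{\sqrt N}\le\frac{\varepsilon M_k}w.$$

Storing the most requested chunk at AP $k$ alone shows that $\theta_kM_k\le\mathrm{OPT}(\theta)$. Averaging (9) over $\tau$ therefore gives

$$(1-\varepsilon)\,\mathrm{OPT}(\theta)\le\rho\,\mathbb E\,g_\theta(X).$$

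The distribution of $X$ does not depend on $\theta$. Distributions over placements form a compact set, so a limit point as $\varepsilon\to0$ is $\rho$-competitive. ∎

## APPENDIX B
## AN INEQUALITY FOR THE DELIVERY PROBABILITY

*Lemma 2:* Let $h(\theta,v)=\theta^2/(\theta+(1-\theta)v)$. If $\theta_k\in(0,1]$, $v_k\ge0$, and $\sum_{k\in T}v_k\le1$, then $\sum_{k\in T}h(\theta_k,v_k)\ge C(T)^2$.

*Proof:* By continuity, we may assume that all $\theta_k<1$. We show that two terms can be merged. Put

$$P=\theta_1\theta_2,\quad Q=(1-\theta_1)(1-\theta_2),\quad C=1-Q,\quad v=v_1+v_2,\quad Z=C+Qv\le1.$$

Multiply the numerator and denominator of $h(\theta_1,v_1)$ by $1-\theta_2$, and those of $h(\theta_2,v_2)$ by $1-\theta_1$. The two denominators then sum to $Z-P$. By the Cauchy–Schwarz inequality and $\theta_1+\theta_2=C+P$,

$$h(\theta_1,v_1)+h(\theta_2,v_2)\ge\frac{\big(\theta_1\sqrt{1-\theta_2}+\theta_2\sqrt{1-\theta_1}\big)^2}{Z-P}=\frac{C^2-P(1-\sqrt Q)^2}{Z-P}.$$

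Since $1-\sqrt Q\le C$, the numerator is at least $C^2(1-P)$. Since $Z\le1$, the denominator is at most $Z(1-P)$. The sum is therefore at least $C^2/Z=h(C,v)$.

Repeated merging gives

$$\sum_{k\in T}h(\theta_k,v_k)\ge h\Big(C(T),\sum_{k\in T}v_k\Big)\ge C(T)^2,$$

because the last denominator is at most $1$. ∎
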